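# Multilevel Measurements Are Nearly Optimal Additive Predictors of Noisy Agent-based Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lamarche-Perrin, Banisch and Olbrich found, in small Voter Models, that efficient predictors often combine observations made at several nested levels. We prove that a weighted form of this finding is a general law. Consider a synchronous Agent-based Model with uniformly positive noise and summable interactions, and any deterministic measurement that adds up the agents' contributions in an abelian group. At any positive time, and with arbitrarily small loss of predictive capacity, this measurement can be replaced by a measurement of a core of agents together with integer-weighted counts on nested agent sets. The size of the core is polynomial in the measurement's complexity and in the logarithm of the number of target values, with no other dependence on the system size. The complexity grows by a factor of at most $1+\delta$ when the susceptibility is bounded, and at most $2+\delta$ under arbitrary correlations. A level of $n$ agents has nominal cost $\frac12\log n$. For the Voter Model measured in its uniform initial state, we deduce a variational formula for the optimal prediction of a fixed or random agent, on any graph where influence is sufficiently spread out. On large rings we also solve the problem for unweighted counts, and find that overlapping sets are exponentially more efficient than hierarchical ones.

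**Keywords:** Information Bottleneck, Optimal Prediction, Multilevel Systems, Additive Measurements, Agent-based Models, Voter Model.

## Table of Notations

| Symbol | Meaning |
|---|---|
| $\Omega=\{1,\dots,N\}$ | agent set |
| $S$, $q$ | agent state space and its size |
| $X$, $X_A$, $X_{-i}$ | current state of all agents, of those in $A$, of all but $i$ |
| $Z=\phi(X)$, $R=H(Z)$ | pre-measurement and its complexity |
| $Y$ | target of the prediction |
| $\gamma$, $\kappa(Y)$, $\chi$ | noise level, influence, susceptibility |
| $J\subset B_k\subset\dots\subset B_1$ | core and levels of a multilevel measurement |
| $\Pi_V$ | orthogonal projection onto $V$ |

## 1 Introduction

Much of what we know about large systems comes from sums. An economy is described by sectoral and national totals, an electorate by local and regional counts, and a material by extensive quantities. Sums are convenient because they can be collected in pieces and then merged. But a forecaster who may add up anything, over any sets of agents, faces an enormous design problem. Common practice is to choose a few nested levels of observation. This paper asks how much that practice can lose.

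Lamarche-Perrin, Banisch and Olbrich [11] gave the question a precise setting. Following the Information Bottleneck (IB) method [18], their Optimal Prediction Problem (OPP) trades the complexity of a measurement of the current state against the information it carries about a future observable. They restricted the search to measurements that respect the agent structure, and singled out additivity as the key property. They proved that, under lumpability and uniformity assumptions, certain refinements are useless. They also computed IB-diagrams for small Voter Models, in which combinations of microscopic, mesoscopic and macroscopic counts were often the best candidates. They left open whether this reflects a general principle, and asked for rules that derive the relevant scales from the structure of a system.

Several lines of work bear on this problem. The unconstrained IB has spectral descriptions for Gaussian variables [3] and for certain field theories [6], but its encoders need not be deterministic or additive. The price of linear encoding over $\mathbb F_2$ is known exactly for independent bits under Hamming loss, by work of Ancheta [1] completed by Wu [20]. In additive combinatorics, concentration of a random sum forces low rank or arithmetic structure [8, 14], and so does small entropy doubling [17]. Closest in method are reductions for linear sketches. Fourier analysis converts streaming algorithms into sketches [9, 10], and integer sketches of smooth problems lift to real sketches with four times as many rows when the input carries wide discrete Gaussian noise [7]. To our knowledge, none of these results produces nested levels while preserving Shannon entropy to leading order, for correlated variables on a bounded alphabet.

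Our main result does so (Theorem 1). If the current state contains some independent noise, every additive measurement can be simulated by a multilevel one, simultaneously for all targets of bounded influence. Here "additive" means deterministic and valued in an abelian group, and the levels are *weighted* counts on nested sets. A small core of agents retains an unrestricted additive measurement. The complexity is multiplied by at most $1+\delta$ when the susceptibility is moderate, and by at most $2+\delta$ in general. For noisy synchronous Agent-based Models (ABMs) with summable interactions, this applies to every post-measurement, at every positive time and horizon (Theorem 2). No symmetry, lumpability or equilibrium is required.

We then turn to the Voter Model, measured in its uniform initial state. When no agent has much influence, the relevant scales for predicting a fixed or random agent are given by a sparse principal component problem, in which a component with support of size $n$ costs $\frac12\log(2n)$ (Theorem 3). On large rings, we find the limiting trade-off over *all* collections of unweighted counts (Theorem 4). It shows that the weights in the main theorem cannot be dropped.

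Section 2 gives the definitions, and Section 3 states and proves the general theorems. Section 4 treats the Voter Model on arbitrary graphs, and Section 5 solves particular cases. Section 6 discusses the limits of the results.

## 2 Additive and Multilevel Measurements of Agent-based Models

This section recalls the OPP (Subsection 2.1), introduces three parameters of a system (Subsection 2.2), and defines multilevel measurements (Subsection 2.3).

Logarithms are natural, $\log_+x=\log\max(1,x)$, and $|v|$ is the Euclidean norm of a vector $v$. The letter $C$ denotes an absolute constant that may change from line to line. We use standard information inequalities [4], including the following bound for an integer-valued $L$, any $Q$ and any real function $f$:
$$H(L|Q)\le\tfrac12\log\Big(2\pi e\big(\mathbb E(L-f(Q))^2+\tfrac1{12}\big)\Big).\tag{1}$$

### 2.1 Optimal Prediction with Additive Measurements

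Let $(X^t)$ be a Markov chain on $S^\Omega$, where $S$ has $q\ge2$ elements, one of which is called $0$. Write $X=X^t$. A *target* is a random variable $Y$ obtained from $X$ through a stochastic map. The main example is $Y=\psi(X^{t+\tau})$, for a post-measurement $\psi$ with finite range $\mathcal S_\psi$. The OPP asks for a feasible pre-measurement $\phi$ minimising
$$I(X;\phi(X))-\beta\, I(\phi(X);Y).$$
The two information terms are the *complexity* and the *predictive capacity* of $\phi$.

**Definition 1** (Additive Measurement)**.** *A measurement is* additive *if $\phi(x)=\sum_{i\in\Omega}a_i(x_i)$ for an abelian group $G$ and maps $a_i:S\to G$.*

This is the deterministic, group-valued form of additivity in [11]. It covers every combination of aggregated-state measurements $\eta_A(x)=\sum_{i\in A}x_i$, as well as histograms, weighted sums and sums modulo an integer. The complexity of such a measurement is $H(\phi(X))$. We may assume that $a_i(0)=0$ and that the $a_i(s)$ generate $G$.

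### 2.2 Noise, Influence and Susceptibility

A random set has *density* $u$ if it contains each agent independently with probability $u$.

**Definition 2** (System Parameters)**.**

- *The state $X$ is* $\gamma$-noisy *if it can be coupled with a random set $F$ of density $\gamma>0$ so that, given $F$ and $X_{\Omega\setminus F}$, the state $X_F$ is uniform on $S^F$.*
- *The* influence *on a target $Y$ is $\kappa(Y)=\sum_iI(X_i;Y|X_{-i})$.*
- *The* susceptibility *$\chi$ is the least number $\ge1$ such that $\operatorname{Var}\sum_if_i(X_i)\le\chi\sum_{i,s}f_i(s)^2$ for all $f_i:S\to\mathbb R$.*

The influence is an erasure mutual information in the sense of [19]. Targets are always taken conditionally independent of $F$ given $X$.

**Definition 3** (Noisy ABM)**.** *In a* noisy ABM *with parameters $(p_0,\alpha)$, the agents update simultaneously and independently given the current state $x$, with probabilities $T_j(s|x)\ge p_0>0$. Changing $x_i$ changes $T_j(s|x)$ by at most $c_{ij}$, and all row and column sums of $(c_{ij})$ are at most $\alpha$.*

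This includes both bounded-degree and smooth mean-field interactions.

**Observation 1.** *In a noisy ABM with any initial law, and for $t,\tau\ge1$, the state $X^t$ is $qp_0$-noisy, and every $Y=\psi(X^{t+\tau})$ satisfies $\kappa(Y)\le C_{q,p_0,\alpha}H(Y)$. If the initial states are independent, then $\chi\le\sum_{r=0}^t(q\alpha/2)^{2r}$.*

*Proof.* Each update can be performed by drawing a uniform state with probability $qp_0$. Let $F$ be the set of agents that do so at the last step. This proves the first claim.

Let $x^{i,s}$ be $x$ with $x_i$ replaced by $s$. By convexity of relative entropy, and since relative entropy is at most the Pearson divergence,
$$I(X_i;Y|X_{-i})\le\sum_s\mathbb E\Big(\frac{\Pr(Y|X^{i,s})}{\Pr(Y|X)}-1\Big)^2.$$
Fix $s$ and condition on $X=x$. The ratio above is $\mathbb E[\ell_i(X^{t+1})|Y]$, where
$$\ell_i(z)=\prod_j\frac{T_j(z_j|x^{i,s})}{T_j(z_j|x)}.$$
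Changing $z_j$ changes $\ell_i$ by at most $2e^{\alpha/p_0}c_{ij}/p_0$, and the matrix $(c_{ij})$ has operator norm at most $\alpha$. Hence, for a unit vector $w$, the centred function $f=\sum_iw_i(\ell_i-1)$ has bounded differences of Euclidean norm at most $C_1=2\alpha e^{\alpha/p_0}/p_0$. McDiarmid's bound [2] gives $\mathbb Ee^{\lambda f}\le e^{\lambda^2C_1^2/8}$. By Jensen's inequality,
$$\mathbb E[f|Y=y]^2\le\tfrac12C_1^2\log\frac1{\Pr(y|x)}.$$
Maximising over $w$ and averaging gives $\kappa(Y)\le\frac12qC_1^2H(Y)$.

Finally, one application of the Markov kernel multiplies the Euclidean norm of a function's bounded differences by at most $q\alpha/2$. The bound on $\chi$ follows by decomposing the variance over time steps and applying the Efron–Stein inequality [2] to each. □

For example, consider the synchronous contrarian Voter Model with doubly stochastic copying weights and contrarian probability in $(0,1)$. Started from independent states, it has $\chi$ bounded uniformly in $N$ and $t$.

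### 2.3 Multilevel Measurements and Simulation

**Definition 4** (Multilevel Measurement)**.** *A* multilevel measurement *of resolution $P$ consists of a* core *$J$ of at most $P$ agents, non-empty* levels *$B_1\supset\dots\supset B_k$ containing $J$ (with $k\ge0$), and a tuple $\phi^*=(\mu,L_1,\dots,L_k)$. Here $\mu$ is an additive measurement depending only on $x_J$, and*
$$L_j(x)=\sum_{i\in B_j}w_{j,i}(x_i),\qquad w_{j,i}(s)\in\mathbb Z,\qquad\sum_{i,s}w_{j,i}(s)^2\le P\,|B_j|.$$
*Its* nominal cost *is $H(\mu(X))+\frac12\sum_j\log|B_j|$.*

A multilevel measurement is itself additive. By (1), its complexity exceeds its nominal cost by at most $\frac k2\log(19\chi P)$. The bound on the weights prevents one level from encoding many counts in its digits.

We compare measurements in the manner of Le Cam [12]. Total variation distance is written $d_{TV}$.

**Definition 5** (Simulation)**.** *For $K\ge2$, a measurement $\phi^*$* $K$-simulates *$\phi$ if there is a stochastic map $\Psi$ such that every target with $\kappa(Y)\le K$ satisfies*
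$$d_{TV}\big((\Psi(\phi^*(X)),Y),\ (\phi(X),Y)\big)\le1/K.$$

**Observation 2.** *In this case, if $\kappa(Y)\le K$ and $Y$ takes values in $\mathcal S_\psi$, then*
$$I(\phi^*(X);Y)\ge I(\phi(X);Y)-K^{-1}\log(eK|\mathcal S_\psi|).$$

*Proof.* Couple $(Z,Y)$ and $(Z',Y)$, where $Z'=\Psi(\phi^*(X))$, so that $\Pr(Z\ne Z')\le1/K$. Revealing whether $Z=Z'$ costs at most $K^{-1}\log(eK)$. Hence $H(Y|Z')\le K^{-1}\log(eK)+K^{-1}\log|\mathcal S_\psi|+H(Y|Z)$. Data processing concludes. □

## 3 Theoretical Results regarding the Optimality of Multilevel Measurements

This section shows that the additive solution space of the OPP can be reduced to multilevel measurements. We give the assumptions, then the theorems and lemmas, then their proofs.

### 3.1 Assumptions and General Reasoning

**(A1)** The measurement $\phi$ is additive, with $Z=\phi(X)$ and $R=H(Z)$.

**(A2)** The state $X$ is $\gamma$-noisy, and $K\ge\max(q,1/\gamma,R)$.

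Noise makes the joint law of $Z$ and $Y$ almost invariant under certain translations of $G$. As a result, a few characters of $G$ carry almost all the useful information, and these characters are real weighted sums read modulo $1$. An entropy inequality then shows that, in a suitable basis, these sums live on nested sets whose sizes are paid for by $R$. Finally, we round the sums without paying twice for the information in the core.

### 3.2 Theorems

**Theorem 1.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Under (A1) and (A2), $\phi$ is $K$-simulated by a multilevel measurement $\phi^*$, with $k$ levels and resolution $P$, such that:*

1. *$K\le P\le K^{C_\delta}$, $\ k\log P\le\delta R$, and $\frac12\sum_j\log|B_j|\le(1+\delta)R$;*
2. *if $\chi\le K$, the complexity and the nominal cost of $\phi^*$ are at most $(1+\delta)R$;*
3. *for any $\chi$, they are at most $(2+\delta)R$.*

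No bound depends on $N$ or $G$. The same $\phi^*$ serves for all dynamics, horizons and post-measurements with $\kappa(Y)\le K$.

**Theorem 2.** *Consider a noisy ABM with any initial law, any $t,\tau\ge1$, any post-measurement $\psi$, and $\delta,\varepsilon_0\in(0,1)$. For every additive pre-measurement of complexity $R$, there is a multilevel pre-measurement whose predictive capacity is smaller by at most $\varepsilon_0$, whose complexity and nominal cost are at most $(1+\delta)R$, and whose resolution is at most*
$$\big(\chi\,(2+R+\log|\mathcal S_\psi|)/\varepsilon_0\big)^{C'},\qquad C'=C'(\delta,q,p_0,\alpha).$$
*With $2+\delta$ in place of $1+\delta$, the factor $\chi$ can be omitted.*

A solution of the OPP does at least as well as the empty measurement, so it has $R\le\beta\log|\mathcal S_\psi|$. Thus, if $\beta$, $\chi$ and $\log|\mathcal S_\psi|$ are polylogarithmic in $N$, so is the core at any fixed accuracy.

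The proof uses four lemmas. Let $U$ be uniform on $S^\Omega$. Let $Z_A=\sum_{i\in A}a_i(U_i)$, with probability mass function $f_A$. For $g\in G$, put
$$|g|_A^2=\sum_{z\in G}\Big(\sqrt{f_A(z)}-\sqrt{f_A(z-g)}\Big)^2.$$
The Hellinger distance $|g|_A$ bounds $d_{TV}(Z_A,Z_A+g)$, and it does not increase when $A$ grows. By Plancherel's theorem, there is a probability measure $\nu_A$ on the characters $\omega$ of $G$ such that
$$|g|_A^2=\int|1-\omega(g)|^2\,d\nu_A(\omega).\tag{2}$$

**Lemma 1.** *Under (A1) and (A2), if $A$ has density $u\le\gamma$, then $\mathbb E\sum_{i,s}|a_i(s)|_A^2\le2q^2R/u$.*

**Lemma 2.** *Assume (A1) and (A2), and put $\varepsilon=1/(7K)$. There is a homomorphism $\bar\theta:G\to(\mathbb R/\mathbb Z)^m$, with $m\le K^C$, such that:*

1. *the representatives $\theta_i(s)\in(-\frac12,\frac12]^m$ of $\bar\theta(a_i(s))$ satisfy $\sum_{i,s}|\theta_i(s)|^2\le K^C$;*
2. *any measurement, possibly stochastic, from which $\bar\theta(Z)$ can be estimated within Euclidean distance $\varepsilon$, with probability at least $1-\varepsilon$, $K$-simulates $\phi$.*

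**Lemma 3.** *Let $\theta_i:S\to\mathbb R^m$ be any maps with $\theta_i(0)=0$. Let $n_j$ be the least size of a set $E$ such that $\{\theta_i(s):i\notin E,\ s\in S\}$ spans a space of dimension less than $j$. If $A$ has density $u$ and is independent of $U$, then*
$$H\Big(\sum_{i\in A}\theta_i(U_i)\,\Big|\,A\Big)\ge\frac12\sum_{j=1}^m\log_+\frac{u\,n_j}{e\,j\,q^2}.$$

**Lemma 4.** *For every subspace $W\subset\mathbb R^m$ and every $h\in(0,1]$, there is a group $\Gamma$, with $\mathbb Z^m\subset\Gamma\subset\mathbb R^m$, such that non-zero points of $\Gamma\cap W$ have norm at least $h$, and $\mathbb R^m=\Gamma+\{w\in W:|w|\le2h\}$.*

The sampling in Lemma 2 is in the spirit of almost-periodicity [5] and random Fourier features [15]. Lemma 3 is an entropic counterpart of Halász's inequality [8]. Lemma 4 adapts a packing argument of Rogers [16].

### 3.3 Proofs

For $u\le\gamma$, let $F_u$ be obtained from $F$ by keeping each agent independently with probability $u/\gamma$. Then $F_u$ has density $u$, and $X_{F_u}$ is uniform given $F_u$ and the other states.

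*Proof of Lemma 1.* Conditioning $Z$ on $F_u$ and on the states outside $F_u$ gives $\mathbb E_AH(Z_A)\le R$.

Fix $A$ and $i$. Let $Q_s$ be the law of $Z_{A\setminus i}+a_i(s)$, and let $\bar Q$ be the average of these laws. Squared Hellinger distance is at most relative entropy, so for $s\neq0$,
$$|a_i(s)|_A^2\le|a_i(s)|^2_{A\setminus i}\le2D(Q_s\|\bar Q)+2D(Q_0\|\bar Q)\le2q\,I(U_i;Z_{A\cup i}).$$
The last quantity depends only on $A\setminus i$. Since the $U_i$ are independent,
$$u\sum_i\mathbb E_AI(U_i;Z_{A\cup i})=\mathbb E_A\sum_{i\in A}I(U_i;Z_A)\le\mathbb E_AH(Z_A)\le R.$$
Summing over $s$ concludes. □

*Proof of Lemma 2.*

**(1) Almost invariance.** Put $u=\gamma\varepsilon^2/K$, and let $\kappa(Y)\le K$. Let $\iota_i(x_{-i})$ be the mutual information between a uniform $X_i$ and $Y$ when the other states are fixed at $x_{-i}$. For independent inputs, conditioning on further inputs can only increase each term of the chain rule. Hence
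$$I(X_{F_u};Y\,|\,F_u,X_{\Omega\setminus F_u})\le\sum_i\mathbb E[1_{i\in F_u}\iota_i]=\frac u\gamma\sum_i\mathbb E[1_{i\in F}\iota_i]\le\frac u\gamma\kappa(Y)\le\varepsilon^2.$$
Here we used $\mathbb E[1_{i\in F}\iota_i]\le I(X_i;Y|X_{-i},F)\le I(X_i;Y|X_{-i})$.

By Pinsker's inequality, we can make $Y$ conditionally independent of $X_{F_u}$ at a cost of $\varepsilon$ in total variation. After this change, $Z$ is a translate of $Z_{F_u}$ given $Y$, $F_u$ and $X_{\Omega\setminus F_u}$. So, with $\|g\|^2=\mathbb E|g|_{F_u}^2$,
$$d_{TV}\big((Z+g,Y),(Z,Y)\big)\le2\varepsilon+\|g\|\qquad\text{for all }g\in G.\tag{3}$$

**(2) Adding independent noise.** For a set $A$, let $D_A$ be the difference of two independent copies of $Z_A$, independent of everything else. For each character,
$$\mathbb E|1-\omega(D_A)|^2=2\Big(1-\prod_{i\in A}|\mathbb E\,\omega(a_i(U_i))|^2\Big)\le\frac2q\sum_{i\in A}\sum_s|1-\omega(a_i(s))|^2.$$
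Let $A$ have density $v=u\varepsilon^2/(12K^2)$. By (2) and Lemma 1, the average of $\mathbb E\|D_A\|^2$ over $A$ is at most $4qRv/u\le\varepsilon^2/3$. Markov's inequality and Lemma 1 at density $v$ now give a fixed set $A$ with
$$\mathbb E\|D_A\|^2\le\varepsilon^2,\qquad\sum_{i,s}|a_i(s)|_A^2\le6K^3/v.$$
By (3), the law of $(Z+D_A,Y)$ is within $3\varepsilon$ of that of $(Z,Y)$.

**(3) Sampling characters.** Let $\mathcal T=\{g:\Pr(Z=g)\ge e^{-K/\varepsilon}\}$. Then $|\mathcal T|\le e^{K/\varepsilon}$, and $\Pr(Z\notin\mathcal T)\le\varepsilon$ by Markov's inequality. Draw $m=\lceil24K/\varepsilon^5\rceil$ independent characters $\omega_l$ from $\nu_A$. By Hoeffding's inequality, the bound
$$|g|_A^2\le\frac1m\sum_l|1-\omega_l(g)|^2+\varepsilon^2\qquad\text{for all }g\in\mathcal T-\mathcal T\tag{4}$$
fails with probability at most $e^{2K/\varepsilon-m\varepsilon^4/8}<\frac12$. With probability at least $\frac12$ we also have $\sum_{l,i,s}|1-\omega_l(a_i(s))|^2\le12mK^3/v$.

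Fix a sample with both properties, and define $\bar\theta$ by $\omega_l=e^{2\pi\mathrm i\bar\theta_l}$. For $|x|\le\frac12$ we have $4|x|\le|1-e^{2\pi\mathrm ix}|\le2\pi|x|$, which gives the first claim.

**(4) Decoding.** Given an estimate of $\bar\theta(Z)$, choose $\hat Z\in\mathcal T$ with $\bar\theta(\hat Z)$ nearest to it, and output $\hat Z+D_A$. With probability at least $1-2\varepsilon$, we have $Z\in\mathcal T$ and $\bar\theta(\hat Z)$ within $2\varepsilon$ of $\bar\theta(Z)$. In that case (4) gives
$$|\hat Z-Z|_A^2\le(4\pi\varepsilon)^2/m+\varepsilon^2\le4\varepsilon^2.$$
So the law of $(\hat Z+D_A,Y)$ is within $4\varepsilon$ of that of $(Z+D_A,Y)$, and within $7\varepsilon=1/K$ of that of $(Z,Y)$. None of our choices depended on $Y$. □

*Proof of Lemma 3.* Generate $U_i$ as follows. Draw $s_i$ uniformly in $S\setminus\{0\}$. With probability $2/q$, let a fair bit $\xi_i$ choose between $0$ and $s_i$. Otherwise put $U_i=s_i$.

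Write $b_i=\theta_i(s_i)$ and $\Xi_B=\sum_{i\in B}\xi_ib_i$, and let $W_B$ be the span of the $b_i$ with $i\in B$. Let $f(v)$ be the entropy of $\Xi_B$ given $B$ and the $s_i$, when $B$ has density $v$. By conditioning, the entropy in the lemma is at least $f(2u/q)$.

Differentiating the polynomial $f$ gives
$$vf'(v)=\mathbb E\sum_{i\in B}\big(H(\Xi_B)-H(\Xi_{B\setminus i})\big)=\mathbb E\sum_{i\in B}I(\xi_i;\Xi_B).$$
Fix $B$ and the $s_i$, and put $\sigma=(2\xi_i-1)_{i\in B}$. By Pinsker's inequality, the inner sum is at least $\frac12\mathbb E\,|\mathbb E[\sigma|\Xi_B]|^2$. Now $\Xi_B$ determines the projection of $\sigma$ onto the row space of the matrix $(b_i)_{i\in B}$, and this projection has mean square norm $\dim W_B$. Therefore
$$vf'(v)\ge\tfrac12\,\mathbb E\dim W_B.\tag{5}$$

Next, count the agents $i\in B$ with $b_i\notin W_{B\setminus i}$ and $\dim W_{B\setminus i}<j$. Their vectors are linearly independent, and if there is such an agent then $\dim W_B\le j$. So there are at most $j$ of them. Taking expectations,
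$$j\ge\frac vq\sum_i\Pr\big(\theta_i(S)\not\subset W_{B\setminus i},\ \dim W_{B\setminus i}<j\big)\ge\frac vq\,n_j\Pr(\dim W_B<j).$$
The last step replaces $W_{B\setminus i}$ by the larger space $W_B$ and uses the definition of $n_j$. Together with (5), this gives
$$f(2u/q)\ge\frac12\sum_{j:\,n_j>0}\int_0^{2u/q}\Big(1-\frac{jq}{vn_j}\Big)_+\frac{dv}v\ge\frac12\sum_j\log_+\frac{2u\,n_j}{e\,j\,q^2}.\qquad\square$$

*Proof of Lemma 4.* By Zorn's lemma, take $\Gamma\supset\mathbb Z^m$ maximal among the groups with the separation property.

We first show that $\Gamma+W=\mathbb R^m$. Suppose $x\notin\Gamma+W$. If no positive multiple of $x$ lies in $\Gamma+W$, adjoin $x$ to $\Gamma$. Otherwise take the least $d$ with $dx\in\Gamma+w$ for some $w\in W$, and adjoin $x-w/d$. Neither operation changes $\Gamma\cap W$, which contradicts maximality.

Put $\Lambda=\Gamma\cap W$. Any group $\Lambda'$ with $\Lambda\subset\Lambda'\subset W$ satisfies $(\Gamma+\Lambda')\cap W=\Lambda'$. So $\Lambda$ is a maximal $h$-separated subgroup of $W$. In particular it has full rank, and hence a finite covering radius $r$. Every $x\in\frac12\Lambda$ lies within $h$ of $\Lambda$, since otherwise $\Lambda\cup(x+\Lambda)$ would be a larger $h$-separated group. Thus $r\le r/2+h$, that is, $r\le2h$. □

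*Proof of Theorem 1.* Take $\varepsilon$, $m$ and $\theta_i$ from Lemma 2, and let $n_1\ge\dots\ge n_m$ be as in Lemma 3. Put $\Theta=\sum_i\theta_i(X_i)\in\mathbb R^m$. Then $\Theta$ modulo $\mathbb Z^m$ equals $\bar\theta(Z)$.

**(1) The complexity pays for the sizes $n_j$.** Choose $u_0\le\gamma$ with $u_0\ge K^{-C}$ and $u_0\sum_{i,s}|\theta_i(s)|^2\le1$. For $J\subset\Omega$, let $\mathcal G_J$ consist of $F_{u_0}$ and the states outside $F_{u_0}\setminus J$. It determines $X_J$, and
$$\mathbb E\,\big|\Theta-\mathbb E[\Theta|\mathcal G_J]\big|^2\le1.\tag{6}$$
Let $\zeta\in\mathbb Z^m$ be the coordinatewise rounding of $\Theta-\mathbb E[\Theta|\mathcal G_J]$ to the nearest integer. By (6), $\mathbb E\|\zeta\|_1\le4$. Comparison with the law proportional to $(3m)^{-\|z\|_1}$ gives $H(\zeta)\le1+4\log(3m)$.

The triple $(Z,\zeta,\mathcal G_J)$ determines $\Theta$, so $H(Z|\mathcal G_J)\ge H(\Theta|\mathcal G_J)-H(\zeta)$. Apply Lemma 3 to $\Omega\setminus J$, where each $n_j$ decreases by at most $|J|$. For a suitable $b_0=K^C\ge\max(K,m)$, we obtain
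$$H(Z|\mathcal G_J)\ge\frac12\sum_j\log_+\frac{n_j-|J|}{b_0}.\tag{7}$$
Indeed, if some term on the right is non-zero, it absorbs $H(\zeta)$ through the choice of $b_0$. Otherwise (7) is trivial.

**(2) Choosing the levels.** With $J=\emptyset$, (7) gives $\sum_j\log_+(n_j/b_0)\le2R$. Put $b_r=b_0^{2^r}$ and $k_r=\#\{j:n_j>b_r\}$. Since $\log b_r-\log b_{r-1}=\frac12\log b_r$, we get $\sum_{r\ge1}k_r\log b_r\le4R$. Given $\delta'>0$, there is therefore an $r\le\lceil4/\delta'\rceil$ such that $b=b_r$ and $k=k_r$ satisfy
$$k\log b\le\delta'R.\tag{8}$$

Let $E_j$ be a set realising $n_j$. Put $B_j=\bigcup_{l\ge j}E_l$, with $B_{m+1}=\emptyset$, and put $J=B_{k+1}$. Then $|B_j|\le mn_j$ and $|J|\le mb$. It follows that $|B_j|\le2m^2b\max(1,(n_j-|J|)/b_0)$, so (7) gives
$$H(Z|\mathcal G_J)\ge\frac12\sum_{j\le k}\log|B_j|-Ck\log b.\tag{9}$$

The spaces $V_j=\operatorname{span}\{\theta_i(s):i\notin B_j\}$ increase with $j$, and $\dim V_j<j$. Choose an orthonormal basis $e_1,\dots,e_m$ with $V_j\subset\operatorname{span}(e_1,\dots,e_{j-1})$ for all $j$. Then $\langle e_j,\theta_i(s)\rangle=0$ for $i\notin B_j$. In particular $\Theta'=\sum_{i\notin J}\theta_i(X_i)$ lies in $W=\operatorname{span}(e_1,\dots,e_k)$.

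**(3) Building the measurement.** Put $h=\varepsilon^2/(4mb)$ and take $\Gamma$ from Lemma 4. For $i\in J$, choose $\theta_i^*(s)\in\Gamma$ differing from $\theta_i(s)$ by a vector of $W$ of norm at most $2h$. Define
$$\mu=\sum_{i\in J}\theta_i^*(X_i)\bmod\mathbb Z^m,\qquad\Delta=\Theta-\sum_{i\in J}\theta^*_i(X_i).$$
Then $\Delta\in W$ and $|\Delta-\Theta'|\le\varepsilon/2$.

For $j\le k$, put $h_j=h/\sqrt{|B_j|}$. For $i\in B_j\setminus J$, round $\langle e_j,\theta_i(s)\rangle/h_j$ to a neighbouring integer $w_{j,i}(s)$, independently and without bias. Give the core weight $0$. For each fixed state, the rounding error of $h_jL_j$ has mean zero and variance at most $h^2/4$. We can therefore fix a rounding such that
$$\mathbb E\,\Big|\sum_{j\le k}h_jL_je_j-\Theta'\Big|^2\le kh^2/4.\tag{10}$$
These weights satisfy $\sum_{i,s}w_{j,i}(s)^2\le b^C|B_j|$. So $\phi^*=(\mu,L_1,\dots,L_k)$ is a multilevel measurement of resolution $P=b^C$.

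By (10) and Markov's inequality, $\mu+\sum_jh_jL_je_j$ estimates $\bar\theta(Z)$ within $\varepsilon$, except with probability at most $kh^2/\varepsilon^2\le\varepsilon$. By Lemma 2, $\phi^*$ $K$-simulates $\phi$.

**(4) Bounding its complexity.** For $j\le k$, let $Q_j=\lfloor(k+1)\langle e_j,\Delta\rangle/h\rfloor$, and let $Q=(Q_1,\dots,Q_k)$. The key point is that $(Z,Q)$ determines $\mu$.

To see this, take two states with the same $Z$. Their values of $\Theta$ differ by an element of $\mathbb Z^m\subset\Gamma$, so their values of $\Delta$ differ by an element of $\Gamma\cap W$. If they also have the same $Q$, this element has norm less than $h$, so it vanishes. Finally, $\mu=\bar\theta(Z)-\Delta$ modulo $\mathbb Z^m$.

Since $\mathcal G_J$ also determines $\mu$,
$$R\ge H(Z|Q)=H(\mu|Q)+H(Z|Q,\mu)\ge H(\mu|Q)+H(Z|\mathcal G_J)-H(Q|\mathcal G_J).$$
By (1) and (6), $H(Q|\mathcal G_J)\le Ck\log b$. With (9), this yields
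$$H(\mu|Q)+\frac12\sum_{j\le k}\log|B_j|\le R+Ck\log b.\tag{11}$$

By (10), the difference $h_jL_j-hQ_j/(k+1)$ has mean square at most $1$. So (1) gives $H(L_j|Q)\le\frac12\log|B_j|+C\log b$. By (11), the complexity and the nominal cost of $\phi^*$ are both at most
$$R+H(Q)+Ck\log b.$$

The variance of $\langle e_j,\Theta'\rangle$ is at most $K^C\chi$ by definition of $\chi$, and at most $K^C|B_j|$ by the Cauchy–Schwarz inequality. Hence, by (1),
$$H(Q)\le\frac12\sum_{j\le k}\log\min(\chi,|B_j|)+Ck\log b.$$
This is at most $Ck\log b$ if $\chi\le K$. In all cases it is at most $R+Ck\log b$, by (11). Taking $\delta'=\delta/C$ in (8) proves the three claims. □

*Proof of Theorem 2.* Let $K$ be a sufficiently large power of $\chi(2+R+\log|\mathcal S_\psi|)/\varepsilon_0$, omitting $\chi$ for the last statement. By Observation 1, (A2) holds and $\kappa(Y)\le K$. Apply Theorem 1 and Observation 2. □

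### 3.4 Necessity of the Assumptions

For bounded $K$, the measurement in Theorem 1 reads a bounded number of agents. This conclusion fails if any one of the three hypotheses is removed.

- *Additivity.* Let $X$ be uniform and binary, and let $Y$ be the standardised total count plus standard Gaussian noise. The majority bit has predictive capacity bounded away from zero, whereas any $o(N)$ agents give capacity $o(1)$.
- *Noise.* Let exactly one uniformly chosen agent be in state $1$, and let $Y=\phi(X)$ be the count over half of the agents. Then $\kappa(Y)=0$ and $R\le\log2$, but $o(N)$ agents give capacity $o(1)$.
- *Bounded influence.* Let $X$ be uniform and binary, and let $Y=\phi(X)$ be its parity. Any measurement that omits an agent is useless.

## 4 Application to the Voter Model

We now use the cost of a level to derive the relevant scales from the interaction graph. The predictive capacities here tend to zero, so we need relative rather than absolute estimates.

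### 4.1 Model Presentation

Agents have states in $\{0,1\}$. At each step, a directed edge of a weighted graph is drawn, and its head copies its tail. As in the diagrams of [11, Subsection 5.2], we measure the uniform initial state $X=X^0$, for which $\gamma=\chi=1$. Put $\sigma_j=2X_j-1$.

Let $p_{ij}$ be the probability that tracing the copies back from agent $i$ at time $\tau$ leads to agent $j$. With $p_i=(p_{ij})_j$, the usual duality [13] reads
$$\mathbb E[2X_i^\tau-1\,|\,X]=\langle p_i,\sigma\rangle.$$
The target is $Y=(i^*,X_{i^*}^\tau)$, where $i^*$ is an independent random agent with law $\pi$. A point mass $\pi$ gives the agent measurement of [11]. Define
$$M=\frac{\sum_i\pi_i\,p_ip_i^{\mathsf T}}{\sum_i\pi_i|p_i|^2},\qquad s_*=\max_{\pi_i>0}|p_i|^2.$$

Let $\operatorname{eff}(R)$ be the largest value of $I(\phi(X);Y)/I(X;Y)$ over additive measurements of complexity at most $R$. Let
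$$\rho(R)=\sup\Big\{\operatorname{tr}(\Pi_VM):\ V=\operatorname{span}(v_1,\dots,v_k),\ \ \sum_j\tfrac12\log\big(2|\operatorname{supp}v_j|\big)\le R\Big\},$$
where $k\ge0$ and the $v_j\in\mathbb R^\Omega$ are non-zero.

### 4.2 The Relevant Scales of an Arbitrary Graph

**Theorem 3.** *For every $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. For every graph, horizon, law $\pi$ and budget $R\ge0$ satisfying $s_*\le1/C_\delta$ and $\max_jM_{jj}\le(R+2)^{-C_\delta}$,*
$$\rho((1-\delta)R)-\delta\ \le\ \operatorname{eff}(R)\ \le\ \rho((1+\delta)R)+\delta.$$

The proof requires one more lemma. Write $\operatorname{Cov}_Z$ for the covariance matrix of $\mathbb E[\sigma|Z]$, and $\theta_i$ for $\theta_i(1)$.

**Lemma 5.** *In the setting of Lemma 2, let $X$ be uniform on $\{0,1\}^\Omega$. For a suitable absolute constant $C_0$, put $J_0=\{i:|\theta_i|>K^{-C_0}\}$, so that $|J_0|\le K^C$. Let $V_0$ be the sum of $\mathbb R^{J_0}$ and the row space of the matrix $(\theta_i)_{i\in\Omega}$. Then $\operatorname{Cov}_Z\preceq\Pi_{V_0}+CK^{-1/4}\,\mathrm{Id}$.*

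*Proof of Lemma 5.* Fix a unit vector $w$. Put $g_0(Z)=\mathbb E[\langle w,\sigma\rangle|Z]$ and $a=\mathbb Eg_0^2=w^{\mathsf T}\operatorname{Cov}_Zw$. Let $g$ be $g_0$ clipped to $[-K^{1/8},K^{1/8}]$ and extended by $0$ to $G$. Since $\mathbb Eg_0^4\le3$,
$$\mathbb E[g(Z)\langle w,\sigma\rangle]\ge a-3K^{-1/4}.$$

Let $Y'$ be $\langle w,\sigma\rangle$ plus an independent standard Gaussian variable, so that $\kappa(Y')\le\frac12$. Add to each coordinate of $\Theta=\sum_i\theta_iX_i$ an independent Gaussian variable of standard deviation $\lambda=\varepsilon^2/\sqrt m$. By Lemma 2, the result $K$-simulates $\phi$. Let $Z'$ be the simulated value.

We have $\mathbb E[g(Z')|X]=f(\Theta)$, where $f$ is a Gaussian smoothing of a function bounded by $K^{1/8}$. Its Hessian has operator norm at most $2K^{1/8}\lambda^{-2}\le K^C$. Put $c=\mathbb E[f(\Theta)\sigma]$, so that $\mathbb E[g(Z')Y']=\langle c,w\rangle$.

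Couple $(Z,Y')$ and $(Z',Y')$ so that $\Pr(Z\ne Z')\le1/K$. The Cauchy–Schwarz and Bessel inequalities give, respectively,
$$\langle c,w\rangle\ge a-CK^{-1/4},\qquad|c|^2\le\mathbb Eg(Z')^2\le a+K^{-3/4}.$$
By Taylor's formula,
$$c_i=\tfrac12\langle\mathbb E\nabla f(\Theta),\theta_i\rangle+O(K^C|\theta_i|^2).$$
The main terms form a vector of the row space. Since $\sum_i|\theta_i|^2\le K^C$, the errors outside $J_0$ have norm at most $1/K$ when $C_0$ is large. So $c$ lies within $1/K$ of $V_0$, and
$$a\le|c|\,|\Pi_{V_0}w|+CK^{-1/4}\le\tfrac12a+\tfrac12|\Pi_{V_0}w|^2+CK^{-1/4}.\qquad\square$$

*Proof of Theorem 3.* A sign with mean $x$ has relative entropy between $x^2/2$ and $x^2/2+x^4$ with respect to a fair sign. Moreover $\mathbb E\langle p_i,\sigma\rangle^4\le3|p_i|^4$. So every measurement satisfies
$$I(Z;Y)/I(X;Y)=\operatorname{tr}(\operatorname{Cov}_ZM)+O(s_*).\tag{12}$$
We also use the following fact. If $V'$ is obtained from $V$ by setting the coordinates in a set $E$ to zero, then $V+\mathbb R^E=V'\oplus\mathbb R^E$. Hence
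$$\operatorname{tr}(\Pi_{V+\mathbb R^E}M)=\operatorname{tr}(\Pi_{V'}M)+\sum_{j\in E}M_{jj}.\tag{13}$$

*Upper bound.* Run the proof of Theorem 1 with $\delta/2$ and $K=\max(R,C\delta^{-4})$. The row space of $(\theta_i)$ is spanned by the vectors $v_j=(\langle e_j,\theta_i\rangle)_i$, and $v_j$ is supported in $B_j$. Those with $j>k$ are supported in $J$. For the others, $\sum_{j\le k}\frac12\log(2|B_j|)\le(1+\delta)R$. Apply Lemma 5, then (13) with $E=J\cup J_0$, and then (12). The size of $E$ is at most a power of $R+2$ depending only on $\delta$, so the total error is at most $\delta$ for large $C_\delta$.

*Lower bound.* Let $v_1,\dots,v_k$ be admissible for $\rho((1-\delta)R)$, with $k\ge1$ and support sizes $s_j$. Then $k\le3R$. Let $b$ be a large power of $R+2$, depending on $\delta$. Let $E$ be the union of the supports of size at most $b$. By (13), setting the coordinates in $E$ to zero loses at most $\delta/4$ when $C_\delta$ is large. At most $2R/\log b$ vectors remain, spanning a space $V'$.

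Apply Gram–Schmidt in order of increasing $s_j$. This gives an orthonormal basis of $V'$ whose supports have size at most $ks_j$. Round the coordinates of each basis vector to multiples of $\delta/(10k\sqrt{ks_j})$, and measure the corresponding integer-weighted count. By (1), each count has entropy at most $\frac12\log s_j+C\log(2k/\delta)$. The total is at most $R$ when $b$ is large enough.

These counts estimate $\Pi_{V'}\sigma$ with root mean square error at most $\delta/20$. Hence $\operatorname{Cov}_Z\succeq\Pi_{V'}-\frac\delta4\mathrm{Id}$, and (12) concludes. □

## 5 Multilevel Prediction on Particular Graphs

This section evaluates the formula in three settings (Subsection 5.1), and then returns to the unweighted counts of [11] (Subsection 5.2).

### 5.1 One Agent, Homogeneous Graphs and Communities

**Observation 3.** *If the target is the state of agent $1$, then $\rho(R)$ is the share of $|p_1|^2$ carried by the $\lfloor e^{2R}/2\rfloor$ largest entries of $p_1$.*

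*Proof.* Admissible supports cover at most $\sum_js_j\le\frac12\prod_j(2s_j)\le e^{2R}/2$ agents. The restriction of $p_1$ to its largest entries attains the resulting bound. □

**Observation 4.** *Consider vertex-transitive weighted graphs with $\pi$ uniform, $N\to\infty$ and $s_*\to0$. For a fixed non-integer $r>0$, $\operatorname{eff}(\frac r2\log N)$ equals the sum of the $\lfloor r\rfloor$ largest eigenvalues of $M$, up to $o(1)$.*

*Proof.* Here $M_{jj}=1/N$, so Theorem 3 applies with any fixed $\delta$. Eigenvectors give the lower bound. For the upper bound, fix a small $c>0$. By (13), the $O(\log N)$ vectors with support of size at most $N^{1-c}$ contribute $o(1)$. When $c$ and $\delta$ are small, the budget allows at most $\lfloor r\rfloor$ other vectors. □

**Observation 5.** *Take a fixed number $d$ of disconnected complete communities, of sizes $N^{\alpha_l+o(1)}$ with $0<\alpha_1\le\dots\le\alpha_d=1$. Let the target be the final state of a uniformly chosen agent. If $\alpha_1+\dots+\alpha_\ell<r<\alpha_1+\dots+\alpha_{\ell+1}$, then $\operatorname{eff}(\frac r2\log N)\to\ell/d$. This limit is attained by counting the $\ell$ smallest communities.*

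*Proof.* Here $M=\frac1d\sum_lu_lu_l^{\mathsf T}$, where $u_l$ is the normalised indicator of community $l$. The stated counts attain $\ell/d$ by (12).

For the upper bound, use Theorem 3 with small $\delta$, and discard the supports of size below $N^{\alpha_1/2}$ by (13). Along a subsequence, the boundedly many remaining supports have sizes $N^{a_j+o(1)}$, and $|\Pi_Vu_l|^2\to x_l\le1$. Supports with $a_j<\alpha_l$ carry a vanishing part of $u_l,\dots,u_d$. Hence
$$x_l+\dots+x_d\le\#\{j:a_j\ge\alpha_l\}.$$
If $\sum_lx_l>\ell$, the right side is at least $\ell+2-l$ for each $l\le\ell+1$. Then $\sum_ja_j\ge\alpha_1+\dots+\alpha_{\ell+1}$, which exceeds the budget. □

### 5.2 Unweighted Counts on the Ring

Call a collection of sets *hierarchical* if any two of them are nested or disjoint. Let $g$ be the standard Gaussian density, and define
$$d_k=\inf\ \Big\|g-\sum_{l=1}^kc_l1_{A_l}\Big\|_2^2\Big/\|g\|_2^2,$$
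where the infimum is over real $c_l$ and sets $A_l\subset\mathbb R$ of finite measure. Let $d_k^{\,\mathrm{hier}}$ be the same infimum over disjoint sets.

**Theorem 4.** *On the ring with equal edge weights, predict the state of one agent at time $\tau$ from the uniform initial state. Suppose that $n=\sqrt{\tau/N}\to\infty$ and $n/N\to0$. Fix a non-integer $r>0$ and put $k=\lfloor r\rfloor$. At complexity at most $\frac r2\log n$, the best value of $I(\phi(X);Y)/I(X;Y)$ converges to:*

1. *$1-d_k$, over all collections of aggregated-state measurements;*
2. *$1-d_k^{\,\mathrm{hier}}$, over hierarchical collections;*
3. *$0$ if $r<1$ and $1$ if $r>1$, over all additive measurements.*

*For $k\ge1$, we have $C^{-1}4^{-k}\le d_k\le C\sqrt k\,4^{-k}$ and $d_k^{\,\mathrm{hier}}\ge C^{-1}k^{-2}$.*

*Proof.* Place the predicted agent at position $0$, and let $p$ be the law of its ancestor. The ancestor performs a lazy walk of variance $n^2$. By the local limit theorem, $\max_jp_j\le C/n$, and the step function equal to $np_j$ on $[j/n,(j+1)/n)$ converges to $g$ in $L^2$. Claim 3 follows from Theorem 3 and Observation 3.

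For the lower bounds in claims 1 and 2, approximate the $A_l$ by finite unions of bounded intervals, disjoint in case 2, and dilate them by $n$. The resulting counts have entropy at most $\frac k2\log n+O(1)$. Linear estimation and (12) give the required capacity.

For the upper bounds, take any collection within the budget $R=\frac r2\log n$. Apply Lemma 3, with $u=1$, to the columns of its incidence matrix. This gives
$$n_{k+1}=O(n^{r/(k+1)})=o(n).$$
So, outside a set $E$ of $o(n)$ agents, all the indicators are linear combinations of at most $k$ of them, say those of $A_1,\dots,A_k$. Add to $E$ each cell of their Venn diagram that has at most $\sqrt n$ agents outside $E$.

Let $Z'$ consist of the counts over the sets $A_l\setminus E$. Then $Z$ is a function of the independent pair $(X_E,Z')$, and $H(Z')=H(Z|X_E)\le R$. Since $\sum_{j\in E}p_j^2=o(|p|^2)$, it suffices to bound $p^{\mathsf T}\operatorname{Cov}_{Z'}p$.

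Apply Lemma 5 to $Z'$ with $K=\max(2,R)$. The vector $\theta_i$ depends only on the incidence column $a_i\in\{0,1\}^k$, and each non-zero column that occurs does so more than $\sqrt n$ times. Hence $\max_i|\theta_i|^2\le K^C/\sqrt n$, and $J_0$ is eventually empty.

The linear relations among the distinct columns are spanned by integer relations with coefficients bounded in terms of $k$. Since $\bar\theta$ is a homomorphism, the corresponding combination of the $\theta_i$ lies in $\mathbb Z^m$. Its norm is $o(1)$, so it vanishes. Thus $\theta_i$ is a linear function of $a_i$, and $V_0$ lies in the span of the indicators of the sets $A_l\setminus E$.

Lemma 5 and (12) now give the upper bound $1-d_k+o(1)$. In the hierarchical case, this span is that of at most $k$ disjoint indicators, which gives $1-d_k^{\,\mathrm{hier}}+o(1)$.

Finally, the first $k$ binary digits of $g$ give a squared error of at most $\int\min(g,2^{-k})^2\le C\sqrt k\,4^{-k}$. Conversely, $|g'|$ is bounded below on $[1,2]$, so a function with $\ell$ values has squared error at least $C^{-1}\ell^{-2}$. We have $\ell\le2^k$ in general, and $\ell\le k+1$ for disjoint sets. □

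In this limit, losing at most a small fraction $\epsilon$ of the microscopic predictive capacity requires the following complexity. One weighted level needs only $(\frac12+o(1))\log n$. Overlapping unweighted counts need order $\log(1/\epsilon)\log n$. Hierarchical unweighted counts need at least order $\epsilon^{-1/2}\log n$.

## 6 Conclusion and Perspectives

### 6.1 Summary

For noisy states and targets of bounded influence, every additive measurement can be replaced by a small core and weighted counts on nested levels. The complexity increases by a factor of at most $1+\delta$ when the susceptibility is moderate, and at most $2+\delta$ in general. The multilevel form observed in [11] therefore follows, once weights are allowed, from additivity and noise. For the Voter Model at its initial time, with spread-out influence, the logarithmic cost of a level gives an explicit rule for the relevant scales.

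### 6.2 Theoretical Perspectives

Theorem 1 is an existence result. It gives no efficient algorithm, and our proof makes $C_\delta$ exponential in $1/\delta$. We do not know the best factor, between $1$ and $2$, for strongly correlated states.

Three cases lie outside our results. The first is the noiseless Voter Model at late times, where whole clusters rather than single agents fluctuate independently. The second is that of stochastic additive measurements, whose complexity can be much smaller than their entropy. The third is that of the higher-order measurements proposed in [11], which sum over pairs of agents.
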